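# MULTI-HEAD TRANSFORMERS EITHER OVERSMOOTH OR KEEP FULL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep Transformers can lose information in two ways: their tokens can become identical (oversmoothing), or their features can approach a low-rank matrix (rank collapse). For a repeated single-head layer with fixed attention, Dovonon et al. showed that the first is avoidable and concluded that the second almost never is. Does this conclusion survive when a layer has several heads? We prove that it does not. With two or more heads, almost every such layer either oversmooths or drives its normalized features to full rank. The only exception is for square feature matrices, where the rank can drop by one. We also determine how quickly a network can forget its input while keeping a large effective rank. For $h$ heads, the threshold contraction rate is $1/\sqrt h$ when attention is shared across layers and $1/\sqrt{h+1}$ when it is not. Both thresholds are sharp.

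## 1 INTRODUCTION

Transformers are built by stacking many attention layers, so it matters what repeated attention does to a representation. Attention alone averages tokens until they coincide (Dong et al., 2021; Wang et al., 2022).

Dovonon et al. (2024) showed that the residual connection and the value weights change this picture. Their Theorems 1–3 study one head with fixed attention and weights. The dominating eigenvalue of the update decides whether it is a low-pass filter. In both cases the limit has rank one, unless eigenvalues tie. They leave open multi-head attention, the linear layer after the residual connection, and convergence rates.

We treat all three, and find that *rank collapse without oversmoothing is, generically, a single-head phenomenon*. For $n$ tokens of width $d$, our contributions are as follows:

- We classify the limit of almost every multi-head layer with fixed attention. Either it oversmooths, or it has rank $\min(n,d)$, with a possible loss of one when $n=d$. Two heads of the usual dimension suffice at every width.
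- We give the rates of convergence, and an explicit condition on the weights that puts a layer in the second case.
- We allow attention and weights to change with depth, and bound the effective rank at finite depth. Below a threshold contraction rate, the bound does not depend on $n$ or $d$.
- We show that the threshold is sharp. For shared attention, so is the exponent in our bound on the singular values.

## 2 BACKGROUND

**The Multi-Head Update.** Given features $X\in\mathbb R^{n\times d}$, head $k\in\{1,\dots,h\}$ has attention map and weights

$$A_k=\mathsf{Softmax}\big(r^{-1/2}XW_{Q,k}W_{K,k}^\top X^\top\big),\qquad W_k=W_{V,k}W_{\mathsf{proj},k}.\tag{1}$$

Here $r$ is the head dimension, and $W_{Q,k},W_{K,k},W_{V,k},W_{\mathsf{proj},k}^\top\in\mathbb R^{d\times r}$. With a residual connection and a linear layer $F\in\mathbb R^{d\times d}$, the update is

$$X_\ell=T(X_{\ell-1}),\qquad T(X):=\Big(X+\sum_{k=1}^hA_kXW_k\Big)F.\tag{2}$$

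The update of Dovonon et al. is the case $h=1$, $r=d$, $F=I$. We write $W:=\sum_kW_k$, $m:=\min(n,d)$ and $J:=\mathbf 1\mathbf 1^\top/n$.

**Oversmoothing and Rank.** Following Wang et al. (2022), let $\mathrm{LFC}[X]=JX$ and $\mathrm{HFC}[X]=(I-J)X$.

**Definition 1.** *The update **oversmooths** $X_0$ if $\|\mathrm{HFC}[X_L]\|_2/\|\mathrm{LFC}[X_L]\|_2\to0$. A **limiting representation** is a limit point of $X_L/\|X_L\|_F$.*

The normalization is essential. Every $X_L$ can have full rank while all limiting representations have rank one.

For a quantitative measure we use the effective rank of Roy & Vetterli (2007). If $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $X$ and $p_j=\sigma_j/\sum_i\sigma_i$, then $\mathrm{erank}(X):=\exp(-\sum_jp_j\log p_j)$.

## 3 DOES THE RANK ALWAYS COLLAPSE?

We first describe the eigenvalues and eigenvectors of the update. From these we obtain the limiting features and the filtering behavior. All proofs are in the Appendix.

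### PRELIMINARIES

As in Dovonon et al., this section uses the same attention maps and weights in every layer, so $T$ is linear. We call its eigenvectors in $\mathbb C^{n\times d}$ *eigenmatrices*.

**Assumption 1.** *We have $n,d\ge2$ and $r\le d\le hr$. The $A_k$ are either free positive row-stochastic matrices, or are computed from $X_0$ by eq. (1) and then held fixed. The matrix $F$ is either free or equal to $I$.*

This includes the standard choice $r=d/h$. "Almost every" refers to Lebesgue measure on $X_0$ and all free parameters, in any of these settings. We do not assume that attention has real eigenvalues. Positivity does not guarantee this, as the average of $J$ and a 3-cycle shows.

Let the columns of $Q\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$.

**Proposition 1.** *The eigenvalues of $T$ are the $d$ eigenvalues of $(I+W)F$, which come from the invariant subspace of matrices with identical rows, and the $(n-1)d$ eigenvalues of*
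$$N(Y):=\Big(Y+\sum_kQ^\top A_kQ\,YW_k\Big)F.$$

**Definition 2.** *We call eigenvalues of the first group **smoothing** and those of the second **sharpening**, and denote their largest magnitudes by $\rho_{\rm lo}$ and $\rho_{\rm hi}$. An eigenvalue of $T$ of largest magnitude is **dominating**.*

### THE EIGENVALUES

With one head, the eigenmatrices are outer products. With several heads this description is lost, but their rank can still be determined.

**Theorem 1.** *Under Assumption 1, the following hold for almost every input and choice of parameters.*

*(a) The eigenvalues of $T$ are distinct and nonzero. Two have equal magnitude only if they are complex conjugates. The phase of each non-real eigenvalue is an irrational multiple of $\pi$.*

*(b) The input $X_0$ has a nonzero coefficient on every eigenmatrix.*

*(c) If $h\ge2$, every sharpening eigenmatrix has rank $m$. Every nonzero complex linear combination of two sharpening eigenmatrices has rank $m$ if $n\ne d$, and rank at least $m-1$ if $n=d$.*

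*Each of the cases $\rho_{\rm lo}>\rho_{\rm hi}$ and $\rho_{\rm hi}>\rho_{\rm lo}$ occurs on a set of positive measure.*

Part (c) is the main step. We need the statement about combinations because a conjugate pair can dominate, and the features then rotate in a plane.

### THE FEATURES

**Theorem 2.** *Under Assumption 1, the following holds for almost every input and choice of parameters. Let $\tau=|\tau|e^{\mathrm i\varphi}$ be a dominating eigenvalue, and let $\theta_0|\tau|$ be the largest magnitude of a non-dominating one. For some eigenmatrix $Z$ of $\tau$, real if $\tau$ is real,*
$$X_L=|\tau|^L\Big(\mathrm{Re}\big(e^{\mathrm iL\varphi}Z\big)+O(\theta_0^L)\Big).\tag{3}$$

*(1) If $\tau$ is smoothing, every limiting representation has identical rows, and so has rank one.*

*(2) If $\tau$ is sharpening and $h=1$, every limiting representation has rank at most two.*

*(3) If $\tau$ is sharpening and $h\ge2$, every limiting representation has rank $m$, unless $n=d$ and $\tau\notin\mathbb R$. In that case the limiting representations form a circle, all but finitely many have rank $m$, and the others have rank $m-1$. Rank $m-1$ does occur in that case if $n$ is odd.*

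For example, in case (3) with $n\ne d$, the condition number $\sigma_1(X_L)/\sigma_m(X_L)$ stays bounded as $L\to\infty$. No tie between eigenvalues has to be arranged.

### FILTERING

**Theorem 3.** *Under Assumption 1, for almost every input and choice of parameters,*
$$\frac{\|\mathrm{HFC}[X_L]\|_2}{\|\mathrm{LFC}[X_L]\|_2}=\Theta\big((\rho_{\rm hi}/\rho_{\rm lo})^L\big)\qquad\text{if }\rho_{\rm lo}>\rho_{\rm hi}.$$
*Otherwise this ratio has a positive lower limit.*

Thus, for $h\ge2$ and $m\ge3$, oversmoothing and collapse to rank one are the same event, up to a null set.

## 4 A CHOICE OF WEIGHTS THAT AVOIDS RANK COLLAPSE

Dovonon et al. prevent single-head oversmoothing by giving the weights negative eigenvalues. The following multi-head version of their idea also prevents rank collapse. Define
$$\kappa:=\max\Big\{0,\ \max_k\frac{\operatorname{tr}A_k-1}{n-1}\Big\}.$$
Positivity gives $\kappa<1$, and $\kappa$ is small when tokens pay little attention to themselves.

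**Corollary 1.** *Let $F=I$. Suppose that $\operatorname{tr}W_k\le0$ for all $k$, and that every eigenvalue of $W$ is at distance less than $(1-\kappa)/(1+\kappa)$ from $-1$. Then $\rho_{\rm hi}>\rho_{\rm lo}$. Under Assumption 1 with $h\ge2$, almost every such choice is in case (3) of Theorem 2.*

The eigenvalue constraint is placed on the sum $W$. Giving all $W_k$ a common eigenbasis would produce rank-one eigenmatrices and put the layer in the excluded null set.

## 5 HOW LARGE CAN THE EFFECTIVE RANK BE?

A full-rank matrix can still have many small singular values. We now show that their size is limited by how fast the network forgets its input.

Each layer may now have its own update $T_\ell$ of the form (2), with its own attention, weights and linear layer. No genericity is assumed. A *run* is a sequence of nonzero matrices $X_\ell=T_\ell(X_{\ell-1})$. Put
$$\hat X_t:=\frac{X_t}{\|X_t\|_F},\qquad\Phi_{s,t}:=\frac{\|X_s\|_F}{\|X_t\|_F}\,T_t\cdots T_{s+1},$$
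and let $\Pi_t$ be the orthogonal projection onto $\hat X_t^\perp$. Then $\Pi_t\Phi_{s,t}$ is the derivative of $\hat X_t$ with respect to $\hat X_s$, with the attention maps held fixed. Norms of operators on matrices are those induced by the Frobenius norm.

**Definition 3.** *For $C\ge1$ and $0<\theta<1$, a run is **$(C,\theta)$-contracting** if $\|\Pi_t\Phi_{s,t}\|\le C\theta^{t-s}$ for all $0\le s<t$.*

When $\tau$ is real, the run in Theorem 2 is $(C,\theta_0)$-contracting for some $C$. We consider two classes of networks, each with a number $b$:

- **Shared attention:** $h\ge2$ and the $A_k$ are the same in every layer, while the $W_k$ and $F$ may vary. Set $b:=h$.
- **Varying attention:** $h\ge1$ and everything may vary. Set $b:=h+1$.

**Fast contraction forces bounded effective rank.**

**Theorem 4.** *Let $\theta<1/\sqrt b$ and $\gamma:=\log(1/\theta)/\log b>1/2$. There is a constant $K=K(b,C,\theta)$ such that, for all $n,d\ge2$, every $(C,\theta)$-contracting run satisfies*
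$$\sigma_j(\hat X_t)\le Kj^{-1/2-\gamma}\quad\text{for all }j,\qquad\mathrm{erank}(X_t)\le K,$$
*at every depth $t\ge K\log m$.*

**The threshold and the exponent cannot be improved.**

**Theorem 5.** *(a) In either class, let $1/\sqrt b<\theta<1$. There is a $C$ such that, for every large $n$, some $(C,\theta)$-contracting run with $d=n-1$ has $\mathrm{erank}(X_t)=n-1$ for all $t$.*

*(b) For shared attention, let $\theta<1/\sqrt h$ and $\gamma'>\gamma$. There are a constant $C$ and a family of $(C,\theta)$-contracting runs, each with $\hat X_t$ independent of $t$, on which $\max_jj^{1/2+\gamma'}\sigma_j(\hat X_t)$ is unbounded.*

*These runs use positive row-stochastic attention and $F=I$. Those with shared attention also share their weights. Padding with zero columns gives head dimension $d/h$ without changing the nonzero singular values.*

The residual connection therefore counts as one extra head when attention varies with depth, and does not count when attention is shared.

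## 6 RELATED WORK

Dong et al. (2021) proved rank collapse for pure attention and noted that residual connections can prevent it. Wang et al. (2022) introduced the filtering view. The closest work is Dovonon et al. (2024), whose approach through dominating eigenvalues we follow. It draws in turn on Di Giovanni et al. (2023). Chen et al. (2025) found exponential oversmoothing rates for residual graph networks with one aggregation matrix, allowing complex spectra. For one head and $F=I$, the exponential rate in Theorem 3 is theirs.

Roth & Liebig (2023) traced rank collapse to the use of a single Kronecker product, and showed that $d$ suitably chosen Kronecker terms can amplify independent signals in $d$ columns. Theorem 2 needs only two heads, holds for almost all parameters, and excludes intermediate ranks. Wu et al. (2024) constructed equilibria of any rank for attention with layer normalization. Cirrincione (2026) argues that residual connections generically obstruct rank collapse. For the normalized limit studied here, case (2) of Theorem 2 shows that the residual connection alone is not enough.

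The idea of comparing contraction with rank growth comes from area laws in quantum physics (Arad et al., 2012). Kressner & Uschmajew (2016, Theorem 4) used it to prove dimension-free singular value decay for an extreme eigenvector of one self-adjoint operator. In our notation their condition is $\theta^2(h+1)<1$. Theorem 4 removes symmetry, allows the operator to change in every layer, holds at finite depth, and replaces $h+1$ by $h$ for shared attention. Theorem 5 supplies matching examples. Its part (a) adapts quantum expanders (Hastings, 2007), which Aharonov et al. (2014) used to refute a generalized area law, and it relies on Bordenave & Collins (2019).

## 7 DISCUSSION

A second head changes the deep limit of the Transformer update. A generic single-head layer has limiting rank at most two, whether or not it oversmooths. A generic multi-head layer that does not oversmooth keeps full rank, up to a loss of one for square features. The number of heads then determines how fast a network can contract while keeping a large effective rank.

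**Limitations and Future Work.** Theorems 1–3 keep attention fixed, as in Dovonon et al., and none of our results models layer normalization or nonlinear feed-forward blocks. Theorem 4 applies when attention is recomputed in each layer, but its hypothesis does not differentiate through the softmax. Its bound is dimension-free only when $C$ is. We do not settle the endpoint $\theta=1/\sqrt b$, or the optimal exponent for varying attention. We report no experiments.

## REFERENCES

D. Aharonov, A. Harrow, Z. Landau, D. Nagaj, M. Szegedy, U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. FOCS, 2014.

I. Arad, Z. Landau, U. Vazirani. Improved one-dimensional area law for frustration-free systems. *Phys. Rev. B* 85, 2012.

C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190, 2019. arXiv:1801.00876.

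Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy, P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.

G. Cirrincione. Rank, head-channel non-identifiability, and symmetry breaking. arXiv:2604.23681, 2026.

F. Di Giovanni, J. Rowbottom, B. Chamberlain, T. Markovich, M. Bronstein. Understanding convolution on graphs via energies. TMLR, 2023.

Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need. ICML, 2021.

G. Dovonon, M. Bronstein, M. Kusner. Setting the record straight on Transformer oversmoothing. arXiv:2401.04301, 2024.

U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.

M. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A* 76, 2007.

D. Kressner, A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. *Linear Algebra Appl.* 493, 2016. arXiv:1406.7026.

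A. Roth, T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.

O. Roy, M. Vetterli. The effective rank: a measure of effective dimensionality. EUSIPCO, 2007.

P. Wang, W. Zheng, T. Chen, Z. Wang. Anti-oversmoothing in deep vision Transformers via the Fourier domain analysis. ICLR, 2022.

X. Wu, A. Ajorlou, Y. Wang, S. Jegelka, A. Jadbabaie. On the role of attention masks and LayerNorm in Transformers. NeurIPS, 2024.

## APPENDIX

## A PROOFS

### A.1 THE EIGENVALUES

*Proof of Proposition 1.* Since $A_k\mathbf 1=\mathbf 1$, we have $T(\mathbf 1v^\top)=\mathbf 1v^\top(I+W)F$. Also $Q^\top A_k=Q^\top A_k(QQ^\top+J)=Q^\top A_kQQ^\top$, so $Q^\top T(X)=N(Q^\top X)$. Thus $T$ is block triangular with the stated diagonal blocks. ∎

Let $\mathcal P$ be the complex affine space of tuples $\big((A_k,W_{V,k},W_{\mathsf{proj},k})_k,F,X_0\big)$ with $A_k\mathbf 1=\mathbf 1$. We omit $F$ when it is fixed to $I$. Positivity is not required in $\mathcal P$.

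**Lemma 1.** *In every setting of Assumption 1, a nonzero polynomial on $\mathcal P$ is nonzero almost everywhere.*

*Proof.* For free attention, the parameters form a nonempty open subset of the real points of $\mathcal P$, and the claim is standard.

For softmax attention and $j<n$, write
$$(A_k)_{ij}=\frac{z_{kij}}{1+\sum_{j'<n}z_{kij'}},\qquad z_{kij}=e^{u_{kij}},\qquad u_{kij}=r^{-1/2}x_i^\top W_{Q,k}W_{K,k}^\top(x_j-x_n),$$
where $x_i^\top$ is row $i$ of $X_0$. Arbitrary positive values of $z$ parameterize all positive row-stochastic matrices. Clearing denominators therefore turns our polynomial into a nonzero polynomial $\sum_\mu g_\mu z^\mu$. Here the $g_\mu$ are nonzero polynomials in the remaining variables. It suffices to show that the real-analytic function $\sum_\mu g_\mu e^{\mu\cdot u}$ is not identically zero, since its zero set is then null.

The $u_{kij}$ are homogeneous quartic polynomials. They are linearly independent: setting $W_{Q,k}W_{K,k}^\top=\sqrt r\,c_ke_1e_2^\top$ reduces them to $c_kx_{i1}(x_{j2}-x_{n2})$. So there is a real point $y$ at which the numbers $\mu\cdot u(y)$ are distinct and all $g_\mu(y)\ne0$. Along the ray $sy$ the function is $\sum_\mu g_\mu(sy)e^{s^4\mu\cdot u(y)}$. As $s\to\infty$, the term with the largest exponent outweighs all others. ∎

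**Lemma 2.** *If $h\ge2$, some point of $\mathcal P$ with $F=I$ has distinct eigenvalues and satisfies Theorem 1(c).*

*Proof.* **Step 1: a perturbation of one head.** Choose rational projections $P_1,\dots,P_h$ of rank at most $r$ that sum to $I_d$, such that all entries $\pi_{ij}$ of $P_1$ are nonzero. To obtain them, start from coordinate projections with $\operatorname{rank}P_1=\min(r,d-1)$, and conjugate by a generic rational matrix. This works because $P_1\ne0,I$, so no entry vanishes identically under conjugation.

Let $\alpha_1,\dots,\alpha_n,\nu_1,\dots,\nu_d$ be real and algebraically independent over $\mathbb Q$. Use a basis of $\mathbb R^n$ whose last vector is $\mathbf 1$; this does not change ranks. Let $\Delta$ have last column zero and all other entries one. In this basis set
$$A_1=\frac{\operatorname{diag}(\alpha)+\varepsilon\Delta}{\alpha_n},\qquad A_k=\frac{\operatorname{diag}(\alpha)}{\alpha_n}\ \ (k\ge2),\qquad W_k=\alpha_n\operatorname{diag}(\nu)P_k.$$
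Every $A_k$ fixes the last basis vector, and
$$T(Y)=Y+\operatorname{diag}(\alpha)Y\operatorname{diag}(\nu)+\varepsilon\Delta Y\operatorname{diag}(\nu)P_1.$$

At $\varepsilon=0$ the eigenvalues $1+\alpha_p\nu_q$ are distinct. Their eigenmatrices are the matrix units $E_{pq}$, and the sharpening ones have $p<n$. For $p<n$, first-order perturbation of a simple eigenvalue gives an eigenmatrix
$$Z_{pq}=E_{pq}+\varepsilon G_{pq}+O(\varepsilon^2),\qquad(G_{pq})_{ij}=\frac{\nu_q\pi_{qj}}{\alpha_p\nu_q-\alpha_i\nu_j}\quad\text{for }(i,j)\ne(p,q),$$
with $(G_{pq})_{pq}=0$.

**Step 2: one eigenmatrix.** Delete row $p$ and column $q$ from $G_{pq}$. Up to nonzero column factors, the result is the Cauchy matrix with entries $1/(\alpha_p\nu_q/\nu_j-\alpha_i)$. By Cauchy's determinant formula, all its submatrices have full rank. The Schur complement of the entry $(p,q)$ in $Z_{pq}$, divided by $\varepsilon$, converges to this part of $G_{pq}$. Hence $\operatorname{rank}Z_{pq}=m$ for small $\varepsilon\ne0$.

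**Step 3: two eigenmatrices, to first order.** Fix $(p,q)\ne(p',q')$ with $p,p'<n$, and put
$$E(t)=E_{pq}+tE_{p'q'},\qquad G(t)=G_{pq}+tG_{p'q'}.$$
Let $\mathcal T=\mathbb C\setminus\{0\}$ if $p\ne p'$ and $q\ne q'$, and let $\mathcal T=\mathbb C$ otherwise. On $\mathcal T$, the matrix $E(t)$ has constant rank $a\in\{1,2\}$.

Restrict both matrices to a row set $\mathcal R\supseteq\{p,p'\}$ and a column set $\mathcal C\supseteq\{q,q'\}$. Let $\hat G(t)$ be the matrix of the bilinear form $\eta^\top G(t)\xi$ on the left and right null spaces of $E(t)$. As bases we use coordinate vectors, together with $e_{q'}-te_q$ if $p=p'$, or $e_{p'}-te_p$ if $q=q'$. Then $\hat G(t)$ has size $(|\mathcal R|-a)\times(|\mathcal C|-a)$. Its entries are polynomials in $t$ over the field $\mathbb F=\mathbb Q(\alpha_i,\nu_j:i\in\mathcal R,j\in\mathcal C)$.

*Claim. Let $t\in\mathcal T$ be algebraic over $\mathbb F$. If $\hat G(t)$ has dependent columns, adding any new index to $\mathcal R$ raises its rank. The same holds with rows and columns exchanged.*

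To prove this, take a nonzero right null vector $\xi$ of $E(t)$ in the kernel of the form, with entries algebraic over $\mathbb F$. Column $q$ of $E(t)$ is nonzero, so $\xi_{j_0}\ne0$ for some $j_0\ne q$. The new row $i$, applied to $\xi$, gives $f(\alpha_i)$, where
$$f(x)=\sum_{j\in\mathcal C}\xi_j\left(\frac{\nu_q\pi_{qj}}{\alpha_p\nu_q-x\nu_j}+\frac{t\,\nu_{q'}\pi_{q'j}}{\alpha_{p'}\nu_{q'}-x\nu_j}\right).$$
The pole at $x=\alpha_p\nu_q/\nu_{j_0}$ could cancel only if $\alpha_p\nu_q\nu_j=\alpha_{p'}\nu_{q'}\nu_{j_0}$ for some $j$. By algebraic independence and $j_0\ne q$, this would force $(p,q)=(p',q')$. So $f\ne0$. Its coefficients are algebraic over $\mathbb F$ and $\alpha_i$ is transcendental over $\mathbb F$, so $f(\alpha_i)\ne0$. Thus the rank rises.

For a new column $j$, take a left kernel vector $\eta$. It has $\eta_{i_0}\ne0$ for some $i_0\ne p$. As a function of $\nu_j$, its product with the new column has a pole at $\alpha_p\nu_q/\alpha_{i_0}$. Cancellation would need $\alpha_p\nu_q\alpha_i=\alpha_{p'}\nu_{q'}\alpha_{i_0}$ for some $i$, which again forces $(p,q)=(p',q')$. This proves the claim.

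Now start from $\mathcal R=\{p,p'\}$ and $\mathcal C=\{q,q'\}$, and add one index at a time. Keep the two sizes within one of each other until both equal $m$, and then add the remaining indices. We maintain the following two properties:

- If $\hat G$ is not square, it has full rank for all $t\in\mathcal T$.
- If $\hat G$ is square, it has corank at most one on $\mathcal T$, and its determinant is a nonzero polynomial.

They hold initially, because $\hat G$ has no rows or no columns. A step from non-square to square leaves corank at most one, and the claim at $t=1$ shows that the determinant is nonzero. In a step from square to non-square, only the roots of the determinant need attention. They are algebraic over $\mathbb F$, so the claim restores full rank at each of them. Lengthening the longer side preserves full rank.

At the end, $a+\operatorname{rank}\hat G(t)\ge m'$ for all $t\in\mathcal T$, where $m':=m$ if $n\ne d$ and $m':=m-1$ if $n=d$.

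**Step 4: two eigenmatrices, exactly.** Suppose that along a sequence of nonzero $\varepsilon\to0$, some nonzero combination of $Z_{pq}$ and $Z_{p'q'}$ has rank below $m'$. Pass to a subsequence, rescale, and exchange the two pairs if needed. The combination is then
$$Z_{pq}+t_\varepsilon Z_{p'q'}=E(t_\varepsilon)+\varepsilon G(t_\varepsilon)+O(\varepsilon^2),\qquad|t_\varepsilon|\le1,\quad t_\varepsilon\to t.$$

If $t\in\mathcal T$, take the Schur complement with respect to an $a\times a$ block that contains the entry $(p,q)$ and is invertible in $E(t)$. Divided by $\varepsilon$, it converges to $\hat G(t)$. So the rank is eventually at least $m'$, a contradiction.

Otherwise $t=0$, $p\ne p'$ and $q\ne q'$. Delete row $p'$ if $n\ge d$, and column $q'$ if $n<d$. What remains is a submatrix of $E_{pq}+\varepsilon(G_{pq}+o(1))$ whose shorter side is $m'$. By the argument of Step 2 it eventually has full rank, again a contradiction.

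There are finitely many pairs, so every sufficiently small $\varepsilon\ne0$ works. ∎

*Proof of Theorem 1.* (a) Let $\tau_1,\dots,\tau_{nd}$ be the eigenvalues. Consider the condition that the products $\tau_i\tau_j$ with $i\le j$ are distinct. For each $q\ge1$, consider also the condition that the powers $\tau_i^q$ are distinct. Each says that a symmetric polynomial in the eigenvalues, hence a polynomial on $\mathcal P$, is nonzero.

None of these polynomials vanishes identically. To see this, take $F=I$, all $A_k$ equal, and $W=gW'$, such that the products $\lambda_1,\dots,\lambda_{nd}$ of eigenvalues of $A_1$ and $W'$ are distinct. Any $W$ is available because $hr\ge d$. Then $\tau_i=1+g\lambda_i$. The products $\tau_i\tau_j$ are distinct polynomials in $g$, and so are the $q$-th powers.

By Lemma 1, all these countably many conditions hold almost everywhere. Distinct products imply that the eigenvalues are distinct and nonzero. They also show that $\tau\bar\tau=\tau'\bar\tau'$ forces $\tau'\in\{\tau,\bar\tau\}$. A non-real eigenvalue with phase in $\pi\mathbb Q$ would have $\tau^q=\bar\tau^q$ for some $q$.

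(b) When the eigenvalues are distinct, (b) says that $X_0,TX_0,\dots,T^{nd-1}X_0$ are linearly independent. Their determinant is a nonzero polynomial on $\mathcal P$, so Lemma 1 applies.

(c) Let $\mathcal G\subseteq\mathcal P$ be the set where the eigenvalues are distinct and (c) holds. It is defined by polynomial equations, Boolean operations and quantifiers over $\mathbb C$, so it is constructible by Chevalley's theorem. It is open in the Euclidean topology. Indeed, simple eigenvectors vary continuously, rank is lower semicontinuous, and the coefficients of a combination can be taken on the compact unit sphere. By Lemma 2, $\mathcal G$ is nonempty. A constructible subset of complex affine space with nonempty interior contains the set where some nonzero polynomial does not vanish. Lemma 1 now gives (c).

Finally, take $F=I$ and all $A_k=J$, which eq. (1) gives when $W_{Q,k}=0$. Then $\rho_{\rm hi}=1$. The choices $W=I$ and $W=-I$ give $\rho_{\rm lo}=2$ and $\rho_{\rm lo}=0$. By continuity, each strict inequality holds on a nonempty open set. ∎

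### A.2 THE FEATURES AND FILTERING

*Proof of Theorem 2.* By Theorem 1(a,b), we can scale the eigenmatrices so that
$$X_L=\sum_i\tau_i^LZ_i,\qquad Z_i\ne0.\tag{4}$$
Conjugate eigenvalues have conjugate terms, and only $\tau$ and $\bar\tau$ dominate. This gives eq. (3).

If $\tau$ is real, every limiting representation is a nonzero multiple of $Z$. Otherwise $Z$ and $\bar Z$ are linearly independent and $\varphi/\pi$ is irrational. The limiting representations are then exactly the normalizations of
$$\mathrm{Re}(e^{\mathrm i\psi}Z)=\tfrac12e^{\mathrm i\psi}\big(Z+e^{-2\mathrm i\psi}\bar Z\big),\qquad\psi\in\mathbb R.$$

In case (1), $Z$ has identical rows by Proposition 1.

In case (2), $T$ has distinct eigenvalues and commutes with $X\mapsto A_1X$. So $A_1Z=\alpha Z$ for some $\alpha$, and $Z(I+\alpha W)F=\tau Z$. The outer product of a nonzero column and a nonzero row of $Z$ is then also an eigenmatrix for $\tau$. As $\tau$ is simple, $Z$ has rank one, and the limits have rank at most two.

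In case (3), apply Theorem 1(c) to $Z$, and to $Z$ and $\bar Z$ if $\tau\notin\mathbb R$. When $n=d$, the polynomial $\det(Z+t\bar Z)$ is nonzero at $t=0$, so only finitely many limits are singular. When $n$ is also odd, $\det\mathrm{Re}(e^{\mathrm i\psi}Z)$ is negated by $\psi\mapsto\psi+\pi$, so it has a zero. ∎

*Proof of Theorem 3.* The kernel of $\mathrm{HFC}$ is the span of the smoothing eigenmatrices. So the images of the sharpening eigenmatrices are linearly independent, and eq. (4) gives $\|\mathrm{HFC}[X_L]\|_2=\Theta(\rho_{\rm hi}^L)$. Likewise $\|X_L\|_2=\Theta(\max(\rho_{\rm lo},\rho_{\rm hi})^L)$. Both statements follow from $\mathrm{LFC}[X_L]=X_L-\mathrm{HFC}[X_L]$. ∎

*Proof of Corollary 1.* We have $\operatorname{tr}(Q^\top A_kQ)=\operatorname{tr}A_k-1$ and $|\operatorname{tr}W|/d\le1+\rho_{\rm lo}$. The spectral radius of $N$ is at least the mean of its eigenvalues, so
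$$\rho_{\rm hi}\ge1+\sum_k\frac{\operatorname{tr}A_k-1}{n-1}\cdot\frac{\operatorname{tr}W_k}{d}\ge1-\kappa(1+\rho_{\rm lo}).$$
The right side exceeds $\rho_{\rm lo}$ because $\rho_{\rm lo}<(1-\kappa)/(1+\kappa)$. ∎

### A.3 THE EFFECTIVE RANK

Put $D_L:=2b^L$. Let $a_t:=\sum_j\sigma_j(\hat X_t)$, so that $1\le a_t\le\sqrt m$. Let $\delta_t(L)$ be the Frobenius distance from $\hat X_t$ to the matrices of rank at most $D_L$. Equivalently, $\delta_t(L)^2=\sum_{j>D_L}\sigma_j(\hat X_t)^2$.

**Lemma 3.** *A $(C,\theta)$-contracting run satisfies $\delta_t(L)\le C\theta^La_{t-L}$ for $1\le L\le t$.*

*Proof.* Write $\Phi=\Phi_{t-L,t}$. It maps a rank-one matrix $uv^\top$ to a matrix of rank at most $D_L$. For varying attention, this holds because each layer multiplies rank by at most $h+1$. For shared attention, the columns of the image lie in the span of the vectors $A_{k_1}\cdots A_{k_j}u$ with $0\le j\le L$. There are at most $1+h+\dots+h^L\le2h^L$ of these.

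Write $\hat X_{t-L}=\sum_i\sigma_iY_i$, where the $\sigma_i$ are its singular values and the $Y_i$ have rank one and norm one. Since $\sum_i\sigma_i\langle\hat X_t,\Phi Y_i\rangle=1$, some $i$ has $c:=\langle\hat X_t,\Phi Y_i\rangle\ge1/a_{t-L}$. The matrix $\Phi Y_i/c=\hat X_t+\Pi_t\Phi Y_i/c$ has rank at most $D_L$, and it lies within $C\theta^La_{t-L}$ of $\hat X_t$. ∎

*Proof of Theorem 4.* Let $L_*=\lceil\log_2m\rceil$, so that $\delta_t(L)=0$ for $L\ge L_*$. Put $\omega=(\theta\sqrt b)^{1/2}<1$. Choose $L_0\ge1$, depending only on $b,C,\theta$, such that $C\sqrt{2b}\sum_{L\ge L_0}\omega^L\le1/2$.

Split the singular values into the first $D_{L_0}$ and the blocks $D_L<j\le D_{L+1}$. For $t>L_*$, Cauchy–Schwarz and Lemma 3 give
$$a_t\le\sqrt{D_{L_0}}+\sum_{L_0\le L<L_*}\sqrt{D_{L+1}}\,\delta_t(L)\le\sqrt{D_{L_0}}+C\sqrt{2b}\sum_{L_0\le L<L_*}\omega^{2L}a_{t-L}.$$
It follows by induction that
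$$a_t\le2\sqrt{D_{L_0}}+\sqrt m\,\omega^{t-L_*}.$$
For $t\le L_*$ this holds because $a_t\le\sqrt m$. For $t>L_*$, the inductive hypothesis bounds the last term of the recursion by $\sqrt{D_{L_0}}+\frac12\sqrt m\,\omega^{t-L_*}$.

Thus $a_t\le\bar a:=2\sqrt{D_{L_0}}+1$ for $t\ge t_1:=L_*+\log m/(2\log(1/\omega))$. Fix $t\ge t_1+L_*$, a bound of order $\log m$. Then $\delta_t(L)\le C\bar a\theta^L$ for all $L\ge0$. This is Lemma 3 for $1\le L\le L_*$, and is trivial for other $L$.

For $j\ge4$, choose $L$ with $2D_L\le j<2D_{L+1}$. Then
$$\tfrac j2\,\sigma_j(\hat X_t)^2\le\delta_t(L)^2,\qquad\theta^L=b^{-\gamma L}\le(4b/j)^\gamma.$$
For $j<4$ use $\sigma_j(\hat X_t)\le1$. Together these give $\sigma_j(\hat X_t)\le K_1j^{-1/2-\gamma}$, with $K_1$ depending only on $b,C,\theta$.

Finally, $p_j=\sigma_j(\hat X_t)/a_t\le\sigma_j(\hat X_t)$. Since $\sum_j1/(2j^2)<1$, Gibbs' inequality gives
$$\log\mathrm{erank}(X_t)\le\sum_jp_j\log(2j^2)\le\log2+2K_1\sum_{j\ge1}j^{-1/2-\gamma}\log j.$$
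The series converges because $\gamma>1/2$. ∎

### A.4 SHARPNESS

We use two published results. Let $f$ be a finite linear combination of elements of a finitely generated free group. Write $\|f\|_2$ for the Euclidean norm of its coefficients, and $\|f\|_{\rm reg}$ for its operator norm in the left regular representation.

- **Haagerup (1979).** If $f$ is supported on reduced words of length $j$, then $\|f\|_{\rm reg}\le(j+1)\|f\|_2$.
- **Bordenave & Collins (2019, Theorem 5).** Replace the generators by the maps $Y\mapsto P_iYP_i^\top$, where the $P_i$ are independent uniform $n\times n$ permutation matrices. As $n\to\infty$, the norm of the resulting operator on $\{I,\mathbf 1\mathbf 1^\top\}^\perp$ converges in probability to $\|f\|_{\rm reg}$.

*Proof of Theorem 5(a).* Choose $p$ with $(p+1)^{3/2}b^{-p/2}<\theta^p$. For a permutation matrix $P$, define $U_P(X)=PXQ^\top P^\top Q$ on $\mathbb R^{n\times(n-1)}$. This is an isometry that fixes $Q$. The isometric embedding $X\mapsto XQ^\top$ turns $U_P$ into $Y\mapsto PYP^\top$. It sends the Frobenius orthogonal complement $Q^\perp$ into $\{I,\mathbf 1\mathbf 1^\top\}^\perp$.

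For $\ell=1,\dots,p$, use independent uniform permutations to define
$$R_\ell=\frac1h\sum_kU_{P_k}\quad\text{(shared)},\qquad R_\ell=\frac1{h+1}\Big(I+\sum_kU_{P_{k,\ell}}\Big)\quad\text{(varying)}.$$
In both cases $R_p\cdots R_1$ is an average of $b^p$ distinct reduced words of length at most $p$. Grouping the words by length, Haagerup's inequality and Cauchy–Schwarz bound its regular norm by $(p+1)^{3/2}b^{-p/2}$. So for every large $n$ there are permutations with
$$\big\|R_p\cdots R_1|_{Q^\perp}\big\|<\theta^p.\tag{5}$$

For each permutation $P$, form a head with attention $(1-\eta)P+\eta J$ and weights $g(1-\eta)^{-1}Q^\top P^\top Q$, where $0<\eta<1$ and $g\ge1$. Each resulting layer $T_\ell$, and its adjoint, maps $Q$ to $(1+gh)Q$. Hence $Q^\perp$ is invariant.

Take $g=1$ for varying attention, and let $g\to\infty$ for shared attention. As $\eta\to0$, we have $T_\ell/(1+gh)\to R_\ell$. Fix $\eta$ and $g$ so that these normalized layers have norm at most 2 and still satisfy eq. (5). Repeat them with period $p$, starting from $X_0=Q$.

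Every $X_t$ is a multiple of $Q$, so it has effective rank $n-1$. Any interval of layers has at most $2p$ layers outside complete periods. Therefore $\|\Pi_t\Phi_{s,t}\|\le(2/\theta)^{2p}\theta^{t-s}$. ∎

*Proof of Theorem 5(b).* For $g>0$, define $c>1$ by $1+g\sqrt h=\theta(1+gc^2)$. Then $c^2\ge\sqrt h/\theta$, and $c^2\to\sqrt h/\theta$ as $g\to\infty$. Fix $g$ and an integer $q\ge3$ so large that
$$\beta:=\frac{q-1}{q-2}\log_hc^2<\frac12+\gamma'.$$
The runs are indexed by an integer $D\ge1$. All constants below are independent of $D$.

**Step 1: an operator on a tree.** Let $\Omega$ contain the empty word $\varnothing$ and all words over $\{1,\dots,h\}$ of length at most $D$ that begin with 1 and have no $q$ consecutive equal letters. On $\mathbb R^\Omega$, set $S_ke_u=e_{uk}$ if $uk\in\Omega$ and $S_ke_u=0$ otherwise, with the single exception $S_2e_\varnothing=ce_\varnothing$. Then $\|S_k\|_2\le c$ and $S_1^q=0$. Define
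$$\Psi(Y)=\sum_kS_kYS_k^\top,\qquad Z=\operatorname{diag}\big(c^{-2|u|}\big)_{u\in\Omega}.$$
Comparing diagonal entries gives $\Psi(Z)=c^2Z$. Also $\|Z\|_F^2\le\sum_{L\ge0}h^Lc^{-4L}\le1/(1-\theta^2)$.

The subspace $\mathcal K=\{Y:Y_{\varnothing\varnothing}=0\}$ is invariant under $\Psi$. So is the subspace $\mathcal K_0$ of matrices whose row and column $\varnothing$ vanish. On $\mathcal K_0$, the $h$ terms of $\Psi(Y)$ have disjoint supports and norms at most $\|Y\|_F$. Hence $\|\Psi|_{\mathcal K_0}\|\le\sqrt h$.

Moreover, $\Psi^q(\mathcal K)\subseteq\mathcal K_0$. Indeed, $S_2^q$ annihilates every $e_u$ with $u\ne\varnothing$, and every other product of $q$ of the $S_k$ has range orthogonal to $e_\varnothing$. As $\|\Psi\|\le hc^2$, we obtain
$$\|\Psi^j|_{\mathcal K}\|\le C_1h^{j/2}\qquad\text{for all }j\ge0.\tag{6}$$

**Step 2: positive attention.** Let $d=|\Omega|$, $n=2d$, $S=\sum_kS_k$ and $\varepsilon=1/(2c)$. Every row sum of $S$ is $1$ or $c$. So
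$$E:=\varepsilon S+\operatorname{diag}(\mathbf 1-\varepsilon S\mathbf 1)\,\mathbf 1\mathbf 1^\top/d$$
is row-stochastic, strictly exceeds $\varepsilon S$ entrywise, and has $\|E\|_2\le1+h/2$. Put $B_1=S_1$, and $B_k=S_1+S_k$ for $k\ge2$. Define
$$A_k=\frac12\begin{pmatrix}E+\varepsilon B_k&E-\varepsilon B_k\\E-\varepsilon B_k&E+\varepsilon B_k\end{pmatrix},\qquad W_1=\frac g\varepsilon\Big(S_1-\sum_{k\ge2}S_k\Big)^{\!\top},\qquad W_k=\frac g\varepsilon S_k^\top\ \ (k\ge2).$$
Each $A_k$ is positive and row-stochastic, since $0\le B_k\le S$ entrywise.

The feature space is the orthogonal sum of the stacked matrices $(Y;-Y)$ and $(Y;Y)$. On the first summand, $T-I$ acts as $g\Psi$. On the second it acts as $Y\mapsto(g/\varepsilon)EYS_1^\top$, which has bounded norm and vanishing $q$-th power.

Let $\mathcal K'$ be the sum of the second summand and $\{(Y;-Y):Y\in\mathcal K\}$. By eq. (6), $\|(T-I)^j|_{\mathcal K'}\|\le C_2(g\sqrt h)^j$. The binomial theorem then gives $\|T^L|_{\mathcal K'}\|\le C_2(1+g\sqrt h)^L$.

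Take $X_0=(Z;-Z)$, so that $T(X_0)=(1+gc^2)X_0$. Any matrix of norm one is a multiple of $X_0$ plus an element of $\mathcal K'$ of norm at most $1+\|Z\|_F$. Hence
$$\|\Pi_t\Phi_{s,t}\|\le C_2(1+\|Z\|_F)\Big(\frac{1+g\sqrt h}{1+gc^2}\Big)^{t-s}\le C\theta^{t-s}.$$

**Step 3: singular values.** Let $D$ be a multiple of $q-1$, and build words of length $D$ from blocks of $q-1$ letters. Begin the first block with 1, and begin each later block with a letter different from the preceding one. Choose all other letters freely. This gives at least $j:=h^{D(q-2)/(q-1)}$ words in $\Omega$. Therefore
$$\sigma_j(\hat X_t)\ge\frac{c^{-2D}}{\|Z\|_F}\ge\sqrt{1-\theta^2}\;j^{-\beta}.$$
Since $\beta<1/2+\gamma'$, the quantity $j^{1/2+\gamma'}\sigma_j(\hat X_t)$ tends to infinity with $D$. ∎

*Head dimension in Theorem 5.* In either construction, multiply the width by $h$, padding $X_0$ and the $W_k$ with zeros. Each $W_k$ then has rank at most the new width divided by $h$. The layers act as the identity on the new columns. After normalization, these columns contract in each layer by $1/(1+gh)\le\theta$ in (a), and by $1/(1+gc^2)\le\theta$ in (b). So the runs remain $(C,\theta)$-contracting. ∎
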